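# The Oracle Complexity of the Regular Convex Mayer Problem for Second Order Differential Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Mayer problem for an autonomous second order differential inclusion in $\mathbb R^n$ whose graph is a bounded convex body, given by a separation oracle and an inscribed ball. The initial sets and the Lipschitz cost are convex and known, and an interior regularity condition holds. We prove that the number of queries a deterministic method needs to find the optimal value within $\varepsilon$ has the exact order
$$\frac n{\sqrt\varepsilon}\log\Big(1+\min\Big\{n,\frac1{n\varepsilon^2}\Big\}\Big),$$
uniformly in $n$ and small $\varepsilon$. The same number of queries yields a feasible $\varepsilon$-optimal arc. Randomization can save at most a logarithmic factor. Only queries are counted, not arithmetic operations.

**Keywords:** Mayer problem, differential inclusion, discrete approximation, dual cone, separation oracle, complexity.

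## 1 Introduction

Convex discrete and differential inclusions describe models of economic growth and constrained mechanical systems. Their optimality conditions and duality theory are well developed [13,14,16]. Much less is known about how much information is needed to solve the associated optimization problems.

Let $F:\mathbb R^{2n}\to P(\mathbb R^n)$ be a multivalued mapping, $\varphi:\mathbb R^{2n}\to\mathbb R$, and $M,N\subset\mathbb R^n$. Çiçek and Mahmudov [5] considered the problem
$$\text{minimize }\ \varphi(x(1),x'(1)),\tag{1}$$
$$x''(t)\in F(x(t),x'(t))\quad\text{a.e. }t\in[0,1],\tag{2}$$
$$x(0)\in M,\qquad x'(0)\in N.\tag{3}$$
They characterized optimality for its discrete approximations and, guided by a formal limit, obtained sufficient conditions for (1)–(3). These conditions certify an arc by a supporting half-space of $\operatorname{gph}F$ at each instant. We determine how many points and half-spaces must be examined, by any method, to solve the problem with accuracy $\varepsilon$.

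For finite-dimensional convex programs this question is classical [15]. For general dynamic programming the answer is exponential in the dimension [4]. For Lipschitz inclusions the Euler scheme has order one [8], and second order schemes are known in the linear and the smooth strongly convex cases [19,20]. Dong, Jiang, Lee, Padmanabhan and Ye [7] solve convex programs with $T$ blocks of dimension $n$ in $nT$ queries, up to logarithms. With a first order scheme this gives about $n/\varepsilon$ queries. We know of no earlier matching bounds for (1)–(3).

We write $z_x=(x,x',x'')$, $V$ for the optimal value, and $B(z,r)$ for a closed Euclidean ball. Fix $R\ge20$ and $0<\sigma\le1/2$.

**Definition 1.1.** Problem (1)–(3) belongs to the class $\mathcal P_n$ if

(i) $\operatorname{gph}F$ is closed and convex, and $B(z^\circ,\sigma)\subset\operatorname{gph}F\subset B(0,R)$ for a given point $z^\circ$;

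(ii) $M,N\subset B(0,R)$ are closed and convex, and $\varphi$ is convex and 1-Lipschitz;

(iii) some feasible arc $\bar x$ satisfies $B(z_{\bar x}(t),\sigma)\subset\operatorname{gph}F$ a.e.

State constraints of any order may be encoded in $\operatorname{dom}F$, and our lower bounds use such constraints.

**Definition 1.2.** A separation oracle, queried at $z\in\mathbb R^{3n}$, either confirms that $z\in\operatorname{gph}F$ or returns a half-space that contains $\operatorname{gph}F$ and does not have $z$ in its interior. A method knows $R,\sigma,z^\circ,M,N,\varphi$, but not $F$ or $\bar x$. We denote by $Q_n(\varepsilon)$ the least number of queries with which a deterministic method finds $V$ within $\varepsilon$, for every problem in $\mathcal P_n$ and every oracle for it.

Our main result, Theorem 4.2, states that for all $n\ge1$ and $0<\varepsilon\le1/100$,
$$Q_n(\varepsilon)\asymp\frac n{\sqrt\varepsilon}\log\Big(1+\min\Big\{n,\frac1{n\varepsilon^2}\Big\}\Big),\tag{4}$$
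with constants depending only on $R$ and $\sigma$. The order is $n\log(n+1)/\sqrt\varepsilon$ for $n\le1/\varepsilon$, and $\varepsilon^{-5/2}$ for $n\ge\varepsilon^{-2}$. Thus in fixed dimension the whole control problem is no harder than approximating a convex function of one variable [17], and the usual factor $\log(1/\varepsilon)$ of cutting plane methods is absent. The factor $\log n$, however, cannot be removed.

Section 2 treats discrete problems. From [7] we take the idea of keeping inner and outer approximations with a barrier for each. Section 3 carries such approximations from one grid to the next. It uses averaging and Jensen's inequality, as Krylov [10] did for Bellman equations. Section 4 proves the lower bounds by resisting oracles [15]. That construction exploits the gap between inner and outer polytopes found in [1] and borrows the freezing of constraints from [12].

We need the following known facts.

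**(F1)** ([2], Chapters 8 and 9.) Let $f$ be a log-concave function on $\mathbb R^d$ such that
$$\Gamma(\theta)=\log\int f(w)e^{-\langle\theta,w\rangle}dw$$
is finite somewhere. Put $\Gamma^\#(y)=\sup_\theta\{-\langle\theta,y\rangle-\Gamma(\theta)\}$. Both functions are convex and lower semicontinuous, and are differentiable where finite. The probability measure with density proportional to $f(w)e^{-\langle\theta,w\rangle}$ has mean $-\nabla\Gamma(\theta)$. The function $\Gamma^\#$ is finite exactly on the interior of the support of $f$. There the supremum is attained at $\theta=-\nabla\Gamma^\#(y)$, and the corresponding mean is $y$.

When $f$ is the indicator of a closed pointed convex cone $K$ with interior, we write $\Lambda_K$ for $\Gamma$. It is finite exactly on the interior of the dual cone $K^*$, and $\Lambda_K(t\theta)=\Lambda_K(\theta)-d\log t$. Hence $\langle\theta,y\rangle=d$, and the measure has entropy $\Lambda_K(\theta)+d$.

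**(F2)** ([11], Lemmas 5.4 and 5.5.) For a log-concave probability density with mean $y$ and covariance $\Sigma$, call $y+\frac1{10}\Sigma^{1/2}B(0,1)$ its *core*. Every closed half-space meeting the core has measure at least $\exp(-1)-\frac1{10}>\frac14$.

**(F3)** (Bourgain–Milman [3].) A convex body $D\subset\mathbb R^k$ with $0$ in its interior and its polar $D^\circ$ satisfy $\operatorname{vol}D\operatorname{vol}D^\circ\ge c^k/k!$, with $c>0$ absolute.

**(F4)** (Šidák [18].) The centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.

Discrete inclusions, with $K$ the cone over the graph, lead to problems of the form
$$\text{minimize }J(\xi),\qquad \xi\in X,\quad Z_j\xi\in K\quad(j=1,\dots,T).\tag{5}$$
Here $X$ is a finite-dimensional closed convex set, $J$ is convex and continuous, the maps $Z_j$ are affine, and only the closed convex cone $K\subset\mathbb R^d$, $d\ge2$, is unknown. Put
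$$\operatorname{avg}=\frac1T\sum_j,\qquad e=(1,0,\dots,0),\qquad\mathbb L_r=\{(s,w):|w|\le rs\}.$$
Note that $\mathbb L_r^*=\mathbb L_{1/r}$.

**Condition I.** The function $J$ has compact sublevel sets on $X$. For some $A\ge1$ we have $\mathbb L_\sigma\subset K\subset\mathbb L_A$ and $J(\xi)\ge|Z_j\xi|-A$ on $X$. Some $\xi^\circ\in X$ satisfies $J(\xi^\circ)\le A$ and $Z_j\xi^\circ-e\in\mathbb L_\sigma$ for all $j$.

The letters $c,C$ denote positive constants depending at most on $A,R,\sigma$.

## 2 Complexity Bounds for Discrete Inclusions

Assume Condition I. We keep known closed convex cones
$$\mathbb L_\sigma\subset I\subset K\subset O\subset\mathbb L_A.$$
A query at $q$ has two possible outcomes. If it confirms $q\in K$, we replace $I$ by $I+\mathbb R_+q$. If it returns a unit vector $a\in K^*$ with $\langle a,q\rangle\le0$, we replace $O$ by $O\cap\{\langle a,\cdot\rangle\ge0\}$.

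For $\beta>0$ put
$$P(\beta,b)=\inf_{\xi\in X}\{\beta J(\xi)+\operatorname{avg}b(Z_j\xi)\},\qquad\Phi(\beta)=P(\beta,\Lambda_{I^*})-P(\beta,\Lambda_O^\#).$$

**Lemma 2.1.** Both infima in $\Phi$ are finite and attained, and $\Phi(\beta)\ge-Cd$. If $I=\mathbb L_\sigma$ and $O=\mathbb L_A$, then $\Phi(d)\le Cd\log d$.

**Proof.** Both functions $b$ are finite at $Z_j\xi^\circ$. By homogeneity and lower semicontinuity, $b(z)\ge-d\log|z|-\text{const}$. Condition I therefore gives attainment.

Let $z\in\operatorname{int}I$ and $\theta\in\operatorname{int}O^*$. As in [9], a linear change of variables and its dual reduce us to $\theta=e$ and $z=se$, where $s=\langle\theta,z\rangle$. Then $I$ is the cone over a convex body $D$, and $I^*$ is the cone over $-D^\circ$. By (F3),
$$s+\Lambda_{I^*}(z)+\Lambda_I(\theta)=s-d\log s+\log\big((d-1)!^2\operatorname{vol}D\operatorname{vol}D^\circ\big)\ge-Cd.$$
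Since $\Lambda_O\ge\Lambda_I$, we obtain $\Lambda_{I^*}\ge\Lambda_O^\#-Cd$. Hence $\Phi\ge-Cd$.

For the last assertion, use $\xi^\circ$ in the first infimum and $\Lambda_O^\#(z)\ge-|z|-\Lambda_O(e)$ in the second. This gives $\Phi(d)\le2dA+\Lambda_{I^*}(e)+\Lambda_O(e)$. Finally, $\Lambda_{\mathbb L_r}(e)\le d\log(2rd)$ for $r\ge1$. ∎

**Theorem 2.1.** Starting from $I$ and $O$, at most $4T(\Phi(\beta)+Cd)$ queries produce a feasible point of (5) that is optimal within $2d/\beta$. For the resulting cones, $\Phi(4\beta)\le Cd\log d$.

**Proof.** Let $\xi$ and $\tilde\xi$ attain $P(\beta,\Lambda_{I^*})$ and $P(\beta,\Lambda_O^\#)$. Put
$$z_j=Z_j\xi,\quad\eta_j=-\nabla\Lambda_{I^*}(z_j),\quad q_j=Z_j\tilde\xi,\quad\theta_j=-\nabla\Lambda_O^\#(q_j).$$
The optimality conditions and (F1) give, for all $\zeta\in X$,
$$\beta J(\zeta)-\operatorname{avg}\langle\eta_j,Z_j\zeta\rangle\ge\beta J(\xi)-d,\tag{6}$$
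$$\beta J(\zeta)-\operatorname{avg}\langle\theta_j,Z_j\zeta\rangle\ge\beta J(\tilde\xi)-d.\tag{7}$$
Moreover,
$$P(\beta,\Lambda_O^\#)=\beta J(\tilde\xi)-d-\operatorname{avg}\Lambda_O(\theta_j).\tag{8}$$
Let $\mu_j$ be the measure of (F1) on $O$ with parameter $\theta_j$, and let $\nu_j$ be the one on $I^*$ with parameter $z_j$. Their means are $q_j$ and $\eta_j$.

Suppose that for some $j$ their cores contain points $q$ and $\eta$, respectively, with $\langle\eta,q\rangle\le0$. We query $q$, which is nonzero by (F2).

If $q\in K$, then $I^*$ loses at least a quarter of its $\nu_j$-measure. Testing with the same $\xi$ shows that $P(\beta,\Lambda_{I^*})$ falls by at least $T^{-1}\log\frac43$.

Otherwise $O$ loses at least a quarter of its $\mu_j$-measure. For the new cone $O'$ and each $i$ we have $\Lambda_{O'}^\#(w)\ge-\langle\theta_i,w\rangle-\Lambda_{O'}(\theta_i)$. By (7) and (8), $P(\beta,\Lambda_O^\#)$ rises by at least $T^{-1}\log\frac43$.

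We recompute and repeat. By Lemma 2.1, within the stated number of queries we reach a state where $\langle\eta,q\rangle>0$ on every pair of cores.

Put $\zeta=\tilde\xi$ in (6). This gives
$$\beta J(\xi)-\beta J(\tilde\xi)+\operatorname{avg}\langle\eta_j,q_j\rangle\le d.$$
By (7), every feasible $\zeta$ has $\beta J(\zeta)\ge\beta J(\tilde\xi)-d$. Since $\xi$ is feasible, it is optimal within $2d/\beta$, and $\operatorname{avg}\langle\eta_j,q_j\rangle\le2d$.

Let $\Sigma_j,\Sigma_j'$ be the covariances of $\mu_j,\nu_j$. Adding the inequalities for the pairs $(q_j+w,\eta_j-w')$ and $(q_j-w,\eta_j+w')$ in the cores yields
$$\|\Sigma_j^{1/2}\Sigma_j'^{1/2}\|\le100\langle\eta_j,q_j\rangle.$$
By (8), $\Phi(\beta)$ is at most the average of $\Lambda_{I^*}(z_j)+\Lambda_O(\theta_j)+2d$, which is the sum of the entropies of $\nu_j$ and $\mu_j$. Gaussians maximize entropy for a given covariance, so
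$$\Phi(\beta)\le d\operatorname{avg}\log\big(C\langle\eta_j,q_j\rangle\big)\le d\log(2Cd).$$
Finally, replace $\beta$ by $4\beta$. Test the first infimum with $\xi$, and bound the second using $4\theta_j$ and (7). This gives
$$\Phi(4\beta)\le\Phi(\beta)+3\big(\beta J(\xi)-\beta J(\tilde\xi)+d\big)\le\Phi(\beta)+6d.\qquad∎$$

In high dimension we use a different method.

**Lemma 2.2.** Let $0<\kappa\le1$, and let $Y\subset(\mathbb R^d)^T$ be a nonempty compact convex set on which $\operatorname{avg}|y_j|\le C_0$. Consider a process in which we propose $y^i\in Y$ and then receive an index $j_i$ and a unit vector $a_i$. There is a rule for the proposals with the following property. If some $y^*\in Y$ satisfies
$$\langle a_i,y^*_{j_i}-y^i_{j_i}\rangle\ge\kappa(1+|y^i_{j_i}|),\qquad i=1,\dots,Q,\tag{9}$$
then $Q\le C(1+C_0)\,Td\log(1+1/(d\kappa^2))$.

**Proof.** First let $d\kappa^2\ge1$. The Hessian of $\psi(w)=|w|-\log(1+|w|)$ has all eigenvalues at least $(1+|w|)^{-2}$. Hence $|w'-w|\ge\kappa(1+|w|)$ implies
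$$\psi(w')-\psi(w)-\langle\nabla\psi(w),w'-w\rangle\ge\kappa^2/8.$$
Propose the minimizer of $\sum_j\psi(y_j)$ among the points of $Y$ satisfying the inequalities (9) received so far. By the optimality condition, each step raises the minimum by at least $\kappa^2/8$. The minimum lies in $[0,C_0T]$, so $Q\le8C_0T/\kappa^2$, which suffices.

Now let $d\kappa^2<1$. Let $H_j$ be the intersection of the half-spaces $\langle a_i,w-y_j^i\rangle\ge0$ with $j_i=j$, and let $Q_j$ be their number. Define $\Gamma_j$ by (F1) with $f(w)=e^{-d|w|}\mathbf 1_{H_j}(w)$, and propose the minimizer of $\sum_j\Gamma_j^\#(y_j)$ on $Y$. Each new half-space is bounded by a hyperplane through the mean of the corresponding measure. As in Theorem 2.1, the minimum therefore rises by at least $\log\frac43$. Initially,
$$\Gamma_j^\#\ge-\log\int e^{-d|w|}dw\ge d\log(c\sqrt d).$$
By (9), $H_j\supset y_j^*+S_j$, where $S_j$ is the intersection of the $Q_j$ slabs $|\langle a_i,w\rangle|\le\kappa$. Use the symmetry of $S_j$, the inequality $d|w|\le2|w|^2/\kappa^2+d$, and (F4). We obtain
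$$\Gamma_j^\#(y_j^*)\le d|y_j^*|-\log\int_{S_j}e^{-d|w|}dw\le d|y_j^*|+d-d\log\kappa+Q_j/20.$$
Summing over $j$ gives $(\log\frac43-\frac1{20})Q\le Td\big(C_0+C+\log\frac1{\kappa\sqrt d}\big)$. ∎

**Theorem 2.2.** For $0<\varepsilon\le1$, a feasible $\varepsilon$-optimal point of (5) can be found with at most $CTd\log(1+1/(d\varepsilon^2))$ queries.

**Proof.** Let $J_I\ge J_O$ be the optimal values of (5) with $I$ and $O$ in place of $K$. We stop when $J_I-J_O<\varepsilon$ and return a minimizer for $I$. Put
$$G(\eta)=\inf_{\xi\in X}\{J(\xi)-\operatorname{avg}\langle\eta_j,Z_j\xi\rangle\}.$$
Since $\xi^\circ$ is strictly feasible, Lagrange duality gives $J_I=\max\{G(\eta):\eta_j\in I^*\}$.

We apply Lemma 2.2, with $2T$ blocks, to the set $Y$ of pairs $(q,\eta)$ such that $\eta_j\in\mathbb L_\sigma^*$ and $q_j=Z_j\xi$ for some $\xi\in X$ with
$$J(\xi)\le A,\qquad G(\eta)\ge-A,\qquad J(\xi)+\varepsilon\le G(\eta).$$
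On $Y$ we have $|q_j|\le2A$. Testing $G$ with $\xi^\circ$ gives $\operatorname{avg}\langle\eta_j,e\rangle\le2A$, so $\operatorname{avg}|\eta_j|\le4A/\sigma$. Thus $Y$ is compact and convex.

Every proposal satisfies $\operatorname{avg}\langle\eta_j,q_j\rangle\le-\varepsilon$. With $\kappa_0=\varepsilon/(2+8A/\sigma)$, some $j$ therefore has $\langle\eta_j,q_j\rangle\le-2\kappa_0(1+|\eta_j|)$. Query $w=q_j+\kappa_0e$.

If $w\in K$, every $\eta_j^*$ in the new $I^*$ satisfies $\langle w,\eta_j^*-\eta_j\rangle\ge\kappa_0(1+|\eta_j|)$. If a unit vector $a\in K^*$ is returned, every $q_j^*$ in the new $O$ satisfies $\langle a,q_j^*-q_j\rangle\ge\kappa_0\sigma/2$. In both cases we have a response of the form (9) with $\kappa=c\varepsilon$.

As long as $J_I-J_O\ge\varepsilon$, a primal solution for $O$ and a dual solution for $I$ form a point of $Y$ satisfying all previous responses. Lemma 2.2 gives the bound. ∎

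## 3 Complexity Bounds for the Discrete-approximation Problem

Consider a problem in $\mathcal P_n$, normalized by $\varphi(0,0)=0$. Put $d=3n+1$ and
$$K=\{(s,s(z-z^\circ)):s\ge0,\ z\in\operatorname{gph}F\}.$$
Then $\mathbb L_\sigma\subset K\subset\mathbb L_{2R}$. A query to $K$ at $(s,w)$ with $s>0$ reduces to a query to $\operatorname{gph}F$ at $z^\circ+w/s$. For $s\le0$ we return $e$.

Let $\vartheta=\sigma/(3R)$, $\lambda=1+16R/\vartheta$ and $\varepsilon'=\varepsilon/\lambda$, where $0<\varepsilon\le1$. Let $X_\infty$ consist of the pairs $\xi=(x,s)$ such that $x$ satisfies (3), $|x''|\le R$, and $s\ge1-\varepsilon'$. We minimize over $X_\infty$
$$J(\xi)=\varphi(x(1),x'(1))+\lambda(s-1)\quad\text{subject to}\quad Z_\xi(t):=(s,z_x(t)-z^\circ)\in K\ \text{ a.e.}\tag{10}$$

**Lemma 3.1.** If $(x,s)$ is feasible and $\varepsilon'$-optimal in (10), then $x$ is feasible and $\varepsilon$-optimal in (1)–(3).

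**Proof.** Let $V(s)$ be the infimum of $\varphi$ under the constraints on $x$ in (10), with $s$ fixed. Then $V(1)=V$. By Definition 1.1(iii), $\bar x$ is admissible for $s\ge1-\vartheta$. On this half-line $V(s)$ is convex and nonincreasing, with values in $[-4R,4R]$. It is therefore $(\lambda-1)$-Lipschitz for $s\ge1-\vartheta/2$.

Thus $V(s)+\lambda(s-1)$ increases with slope at least one for $s\ge1-\varepsilon'$. Consequently $s\le1$, so $x$ is feasible. Its cost is at most $V(1-\varepsilon')+\varepsilon'\le V+\varepsilon$. ∎

Let $t(\alpha)=(1-\cos\alpha)/2$, and let $\mu$ be the image under this map of the uniform probability measure on $[0,\pi]$. For $m\ge1$ take $T=3m$ nodes $t_j=t\big((j-\frac12)\pi/T\big)$. Averaging over these nodes integrates polynomials of degree less than $6m$ exactly with respect to $\mu$.

The *discrete-approximation problem of level $m$* is (5) with $Z_j\xi=Z_\xi(t_j)$ and
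$$X=X_m=\{(x,s)\in X_\infty:x''\text{ is a polynomial of degree at most }m\}.$$
It satisfies Condition I with $A$ depending only on $R,\sigma$. For $\xi^\circ$ take an affine arc and $s=1+5R/\sigma$.

Write $P_m$ for the corresponding $P$. Define $P_\infty$ in the same way, using $X_\infty$ and $\int b(Z_\xi)\,d\mu$.

**Lemma 3.2.** Let $b$ be proper, convex and lower semicontinuous, with $b(z+w)\le b(z)$ for $w\in\mathbb L_\sigma$. Then
$$P_m(\beta,b)\le P_\infty(\beta,b)+C\beta m^{-2},\qquad P_\infty(\beta,b)\le P_m(\beta,b)+C\beta m^{-2},$$
where $C$ does not depend on $b$. A feasible point of level $m$ can be converted, without queries, into a feasible point of (10) at an extra cost of at most $Cm^{-2}$.

**Proof.** Let $k$ be a Jackson kernel [6, Chapter 7]. This is an even nonnegative trigonometric polynomial of degree at most $m$, with mean one and $\int_{-\pi}^\pi\omega^2k(\omega)\,d\omega\le Cm^{-2}$. Define
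$$(Sf)(t(\alpha))=\frac1{2\pi}\int_{-\pi}^\pi k(\omega)f(t(\alpha+\omega))\,d\omega.$$
Then $Sf(t)=\int\chi(t,t')f(t')\,d\mu(t')$ and $S1=1$. The kernel $\chi$ is symmetric, nonnegative on $[0,1]^2$, and polynomial of degree at most $m$ in each variable.

Let $f$ be Lipschitz and put $g(\alpha)=f'(t(\alpha))$. Since $\sin(a+\omega)-\sin a=\omega\cos(a+\omega)+O(\omega^2)$, for $0\le\alpha\le\pi$ we have
$$f(t(\alpha+\omega))-f(t(\omega))-\frac12\int_0^\alpha g(a+\omega)\sin a\,da=\frac\omega2\int_0^\alpha g(a)\cos a\,da+O(\omega^2\|f'\|_\infty).$$
The first term on the right is odd in $\omega$. Also $t(\omega)=1-t(\pi+\omega)\le\omega^2/4$. Averaging against $k$ therefore gives
$$\Big|Sf(t)-f(0)-\int_0^tS(f')\Big|+|Sf(1)-f(1)|\le Cm^{-2}\|f'\|_\infty.\tag{11}$$

Given $\xi=(x,s)\in X_\infty$, let $y$ have the initial data of $x$ and $y''=S(x'')$. Apply (11) to $x'$ and to $x$. It follows that $|z_y-Sz_x|\le Cm^{-2}$, and that the terminal positions and velocities of $x$ and $y$ differ by at most $Cm^{-2}$. For a suitable $C$, the point $\xi'=(y,s+Cm^{-2})\in X_m$ thus satisfies
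$$Z_{\xi'}(t)-SZ_\xi(t)\in\mathbb L_\sigma,\qquad J(\xi')\le J(\xi)+C'm^{-2}.$$

By Jensen's inequality, $b(Z_{\xi'}(t_j))\le\int\chi(t_j,t)\,b(Z_\xi(t))\,d\mu(t)$. Since $\operatorname{avg}\chi(t_j,t)=1$, averaging over $j$ proves the first inequality.

If $\xi\in X_m$, exactness of the quadrature gives $SZ_\xi(t)=\operatorname{avg}\chi(t,t_j)Z_\xi(t_j)$. Hence
$$b(Z_{\xi'}(t))\le\operatorname{avg}\chi(t,t_j)\,b(Z_\xi(t_j)).$$
Integration proves the second inequality. For the last assertion take $b=0$ on $K$ and $b=+\infty$ elsewhere. ∎

**Theorem 3.1.** For every problem in $\mathcal P_n$ and $0<\varepsilon\le1$, a deterministic method finds a feasible $\varepsilon$-optimal polynomial arc. Its number of queries is at most $C$ times the right-hand side of (4).

**Proof.** By Lemmas 3.1 and 3.2, it suffices to solve the problem of some level $\bar m\asymp\varepsilon^{-1/2}$ within $2\bar m^{-2}$. We take $\bar m$ to be a power of two. Theorem 2.2 does this with $Cn\varepsilon^{-1/2}\log(1+1/(n\varepsilon^2))$ queries.

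Alternatively, apply Theorem 2.1 at the levels $m=1,2,4,\dots,\bar m$ with $\beta=dm^2$, retaining $I$ and $O$ throughout. At the first level, $\Phi(d)\le Cd\log d$ by Lemma 2.1. At the end of level $m$, we have $\Phi(4dm^2)\le Cd\log d$.

Lemma 3.2 applies to both $\Lambda_{I^*}$ and $\Lambda_O^\#$. Passing to level $2m$ therefore changes $\Phi(4dm^2)$ by at most $Cd$. So level $m$ costs at most $Cmd\log d$ queries, and the total is at most $Cn\varepsilon^{-1/2}\log(n+1)$. We use the cheaper of the two methods. ∎

## 4 The Exact Complexity of the Mayer Problem

In this section we write $z=(x,u,v)$ and put
$$\ell_t(z)=x_1-tu_1+t^2/2,\qquad0\le t\le1.$$
We take $M=[0,10]\times\{0\}$, $N=\{0\}$ and $\varphi=x_1$. The graph of $F$ is defined by
$$|z|\le20,\qquad1\le v_1\le2,\qquad\ell_t(z)\ge g(\hat z)\ \text{ for a family of pairs }(t,g).\tag{12}$$
Here $\hat z$ consists of the coordinates other than $x_1,u_1,v_1$, and each $g$ is convex and 3-Lipschitz with $g(0)\le1$. All these problems belong to $\mathcal P_n$, with $\bar x(t)=(10+\frac34t^2,0,\dots,0)$ and $z^\circ=z_{\bar x}(0)$.

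Along a feasible arc, $u_1$ increases from $0$ with speed at least one, and $x_1-u_1^2/2$ does not increase. Hence $u_1$ takes every value $t\in[0,1]$, and
$$\ell_t\le x_1(0)\le x_1(1)-\tfrac12\qquad\text{at the instant when }u_1=t.\tag{13}$$
The least possible cost is $1/2$. It corresponds to $x_1(t')=t'^2/2$, for which $\ell_t=(t'-t)^2/2$ at time $t'$.

**Theorem 4.1.** Let $\varepsilon\le1/100$. A randomized method that finds $V$ within $\varepsilon$ with probability at least $2/3$ throughout $\mathcal P_n$ needs at least $c\,\varepsilon^{-1/2}\min\{n,\varepsilon^{-2}\}$ queries in the worst case.

**Proof.** Let $m$ be the largest integer with $64m^2\varepsilon<1$. Put $\gamma=1/(16m^2)$, $t_j=(j-\frac12)/m$ and $\nu=\min\{n-1,\gamma^{-2}\}$. In (12) take three groups of inequalities,
$$\ell_{t_j}\ge0;\qquad\ell_{t_j}\ge\gamma-a_{ji}v_{i+1}\quad(1\le i\le\nu);\qquad\ell_{t_j}\ge b_j.$$
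Here $1\le j\le m$, the $a_{ji}$ are independent random signs, and $b_j\in\{0,\gamma/2\}$. The oracle checks the first two conditions of (12), then these groups in order, and reports the first violation.

If $b=0$, the value is $1/2$: take $v_{i+1}=\gamma a_{ji}$ while $t_j$ is the nearest node. If one $b_j$ equals $\gamma/2$, the value exceeds $1/2+2\varepsilon$ by (13).

Say that a parameter is *read* if the scan reaches its inequality and at least one of its two values would violate it. Consider a run of $Q$ queries with $b=0$. Each newly read sign stops the scan with probability at least $1/2$. Hence at most $2Q$ signs are read in expectation.

Reading $b_j$ requires $0\le\ell_{t_j}<\gamma/2$, so all $\nu$ signs $a_{ji}$ have then been read. Also, one query reads at most two of the $b_j$, because the nonnegative sequence $\ell_{t_j}$ has second difference $16\gamma$. Thus at most $2Q/\max\{\nu,1\}$ of the $b_j$ are read in expectation.

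Now raise one uniformly chosen $b_j$ to $\gamma/2$. The run changes only if this parameter is read, and correctness requires a change with probability at least $1/3$. Therefore $Q\ge m\max\{\nu,1\}/6$. ∎

To obtain the logarithm, we force a method to revisit a group of adjacent time intervals, called cells, in many successive rounds. We first describe this as a finite game.

Let $D$ exceed a sufficiently large absolute constant, and put $D'=\lfloor D/100\rfloor$. Let $r_0\ge1$ be an integer with $L=4^{r_0}\le D^{0.01}$, and let $m\le D^{0.26}$ be a positive even integer.

A *query* is a tuple $(s_1,\dots,s_m,v,h)$ with $s_k\ge0$, $v,h\in\mathbb R^D$ and $|h|\le6L\sqrt D$. An *inequality of cell $k$* has the form $f(v,h)\le s_k$, where $f$ is affine and
$$f(0,0)\le1,\qquad|\nabla_vf|\le L,\qquad|\nabla_hf|\le1.\tag{14}$$
An adversary keeps a growing list of inequalities. It answers each query either with a violated member of the list or by accepting the query.

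**Lemma 4.1.** The adversary can play so that, after any number of queries less than $Q_0=r_0mD'/2$, the following hold.

(i) All accepted queries satisfy the whole list.

(ii) There are vectors $h^*,w_1,\dots,w_m$ of norm at most $\sqrt D$ such that $f(w_j,h^*)\le3(j-k)^2$ for every $j$ and every listed inequality of cell $k$.

(iii) There are further inequalities $f_k(h)\le s_k$, one for each cell, which all accepted queries satisfy and for which $m^{-1}\sum_kf_k\ge1/4$ identically.

**Proof.** Put $\rho=D^{0.14}$, $\delta_0=D^{-0.45}$ and $\delta=2L\rho\delta_0\le2D^{-0.3}$. A uniformly random unit vector $b$ in a subspace of dimension at least $D/2$ satisfies
$$|\langle b,w\rangle|\le\delta_0|w|\tag{15}$$
for any $D^2$ given vectors $w$ simultaneously, with probability greater than $1/2$. Indeed, each failure has probability at most $2\exp(-D^{0.1}/4)$.

*The strategy.* The rounds are numbered $r=0,1,\dots$. The adversary maintains vectors $w_k$, a subspace $W$, an offset $\omega$, and affine functions $q_k(h)$ and $y(h)$. Initially $y\equiv1$ and everything else is zero.

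At the start of each round all cells are *open*, and the inequalities $q_k(h)-\omega\le s_k$ are listed. A query is processed as follows.

1. If $v\notin W$, let $a$ be the normalized component of $v$ orthogonal to $W$. Record $a$ and list, for all $k$,
$$L(\langle a,v\rangle-\rho)\le s_k.\tag{16}$$

2. If some open cell $k$ has $q_k(h)+y(h)-\omega>s_k$, take one such $k$ and choose a unit vector $b$ as described below. Add $2\cdot4^{-r}b$ to $w_k$. Then record $a=4^rb$ and list
$$q_k(h)+y(h)-\omega-\langle a,v\rangle\le s_k.\tag{17}$$
If now $\operatorname{dist}(w_k,W)>\rho/2$, adjoin $w_k$ to $W$. Close cell $k$ after its $D'$-th update in this round.

3. Return a violated member of the list, or accept if there is none.

After every $D'$ queries, $\omega$ increases by $\delta$.

The round ends as soon as $m/2$ cells are closed. The adversary then chooses a linear function $y'(h)$ whose gradient has norm $\sqrt{r_0/D}$ and is orthogonal to the gradients chosen earlier. By (15), it can ensure $|y'(h)|\le\delta$ for all past queries. It adds $y-y'$ to $q_k$ for each open cell, replaces $y$ by $y'$, and increases $\omega$ by $2\delta$.

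Each round takes at least $mD'/2$ queries, so $r<r_0$ throughout. For large $D$, all listed functions satisfy (14), and $|q_k|+|y|\le L\rho/2$ at every query. Moreover,
$$\omega\le(r_0m/2+2r_0)\delta\le\tfrac14,\qquad\frac1m\sum_kq_k=\frac{1-y}2.\tag{18}$$

*The choice of $b$.* For a recorded vector $a$, the *drift* at cell $j$ is the change of $\langle a,w_j\rangle$ since the later of the start of the round and the recording of $a$. In round $r$ we allow it the budget
$$B_{a,j}=\begin{cases}\rho/(2r_0),&\text{if $a$ comes from (16)},\\ 2^{r'-r-1}(1+|j-k'|),&\text{if $a$ comes from (17) for cell $k'$ in round $r'$}.\end{cases}$$

When cell $k$ is updated, let $\Delta_a$ be the drift at $k$ divided by its budget, and put $\tilde a=2\cdot4^{-r}a/B_{a,k}$. The update changes $\Delta_a$ by $\langle\tilde a,b\rangle$. We have $|\tilde a|\le4$ and
$$\sum_a|\tilde a|^2\le16D'\sum_{i\ge0}4^{-i}\sum_{i\in\mathbb Z}(1+|i|)^{-2}+\frac{16r_0^2Q_0}{\rho^2}\le D.$$

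We require $b$ to be orthogonal to

- $W$ and all the vectors $w_j$;
- the $v$-parts of the queries made since $\omega$ last changed, including the present query;
- every recorded $a$ with $|\Delta_a|\ge1/2$.

Assume inductively that each update of this cell in this round has increased $\sum_a\Delta_a^2$ by at most $4$. The last group then has at most $16D'$ members. Each update increases $\operatorname{dist}(w_k,W)^2$ by at most $4$, so $\dim W\le16Q_0/\rho^2\le D'$. The admissible subspace therefore has dimension at least $D-18D'-m\ge D/2$.

By Markov's inequality and (15), this subspace contains a unit vector $b$ such that
$$\sum_a\langle\tilde a,b\rangle^2\le4,\qquad|\langle\tilde a,b\rangle|\le\tfrac12,\qquad|\langle b,v\rangle|\le\delta_0\operatorname{dist}(v,W)$$
for all recorded $a$ and all past queries $v$. Choose its sign so that $\sum_a\Delta_a\langle\tilde a,b\rangle\le0$. This continues the induction and keeps every drift within its budget.

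*Proof of (i) and (iii).* A query that triggers step 2 is rejected, since $\langle b,v\rangle=0$. Thus every accepted query satisfies
$$L(\operatorname{dist}(v,W)-\rho)\le s_k\quad\text{for all }k,\tag{19}$$
$$q_k-\omega\le s_k\quad\text{for all }k,\qquad q_k+y-\omega\le s_k\quad\text{for open }k.\tag{20}$$
Inequality (19) persists because $W$ grows, and it implies every later instance of (16).

The inequalities (20) also persist, and they hold with margin $\delta$ once $\omega$ has changed. Indeed, at the end of a round each new expression $q_k$ or $q_k+y$ differs by at most $\delta$ from an old expression controlled by (20), while $\omega$ rises by $2\delta$.

It remains to check a new inequality (17) at an accepted query. If $\omega$ has not changed since that query, then $\langle a,v\rangle=0$ and (20) applies. Otherwise (19) gives
$$|\langle a,v\rangle|\le\delta_0(L\rho+s_k).$$
For $s_k\le L\rho$ this is at most $\delta$, which the margin absorbs. For $s_k>L\rho$, both this quantity and $q_k+y$ are at most $s_k/2$. This proves (i).

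For (iii), take $f_k=q_k+y-\omega$ for $m/2$ of the open cells, and $f_k=q_k-\omega$ for the others. Then use (20) and (18).

*Proof of (ii).* Successive increments of $w_k$ are orthogonal to $w_k$, so $|w_k|^2\le4D'\sum_r16^{-r}\le D$. The gradients of the successive functions $y'$ are orthogonal, so all these functions equal $1$ at some $h^*$ with $|h^*|\le\sqrt D$. Then every $q_k$, in every round, vanishes at $h^*$.

For (16), we have $|\langle a,w_j\rangle|\le\rho/2$ when $a$ is recorded, and the later drifts total at most $\rho/2$. Hence $f(w_j,h^*)\le0$.

For (17), $\langle a,w_j\rangle$ starts at $2$ if $j=k$ and at $0$ otherwise. The later drifts total at most $1+|j-k|$. Hence $f(w_k,h^*)\le0$, and $f(w_j,h^*)\le2+|j-k|\le3(j-k)^2$ for $j\ne k$. ∎

**Theorem 4.2.** For $R\ge20$ and $0<\sigma\le1/2$, relation (4) holds for all $n\ge1$ and $0<\varepsilon\le1/100$.

**Proof.** The upper bound is Theorem 3.1. If $\min\{n,1/(n\varepsilon^2)\}$ is below a fixed large constant, the lower bound follows from Theorem 4.1.

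Otherwise put $D=\lfloor(n-1)/2\rfloor$, and take the largest integer $r_0$ with
$$L=4^{r_0}\le\min\{D^{0.01},\ 10^{-6}/(\varepsilon\sqrt D)\}.$$
Then $r_0$ has the order of the logarithm in (4). Let $H=L\sqrt D$, and let $m$ be the least even positive integer with $m^2\ge H$. Lemma 4.1 applies. Put
$$p=\Big\lfloor\frac1{111m\sqrt\varepsilon}\Big\rfloor\ge1,\qquad\tau=\frac1{4mp},\qquad\gamma=\frac{\tau^2}{48}>16\varepsilon,\qquad S_t=\frac{\ell_t}\gamma.$$
Divide $[0,1]$ into $p$ periods, each consisting of four quarters of length $m\tau$. Split the third quarter of each period into $m$ cells with midpoints $t_k$.

We use two disjoint blocks of $D$ coordinates of $x$, other than $x_1$. Write the acceleration of the first block as $\gamma Lv$. Write the velocity and acceleration of the second as $\gamma h$ and $\gamma\dot h$. In (12) impose the fixed constraints
$$S_t\ge0,\qquad2(1+L|v|+|h|)\le S_t+6H\qquad(0\le t\le1),\tag{21}$$
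$$m\tau|\dot h|\le S_t\qquad(t\text{ in a third quarter}).\tag{22}$$
For each period, also impose the list from a separate copy of the game, with $s_k=S_{t_k}$. All these constraints have the form required in (12).

*The oracle.* A point violating a fixed constraint is rejected. Consider any other point. If $S_{t_k}\ge6H$, then (14) and (21) show that it satisfies every possible inequality of that cell.

The function $t\mapsto S_t$ is nonnegative on $[0,1]$ and has second derivative $1/\gamma$. Hence $\max\{S_t,S_{t'}\}\ge6H$ whenever $|t-t'|\ge m\tau$. So cells with $S_{t_k}<6H$ occur in at most one period.

If there is no such period, we accept. Otherwise $|h|\le6H$, and we pass the query to the game of that period. After $Q_0-1$ queries a game stops, and its final list supplies all later answers.

Suppose a method halts after fewer than $p(Q_0-1)$ queries. Then some game has not stopped. Let $F_0$ be defined by the current lists, and let $F_1$ be obtained by adding the inequalities of Lemma 4.1(iii) for that game. Both mappings are consistent with all answers.

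*The value for $F_0$ is $1/2$.* Take $x_1(t)=t^2/2$. In the first quarter of each period, let $v=0$ and move $h$ linearly to that period's $h^*$. In the other three quarters, let $h=h^*$ and $v=w_j$, where $t_j$ is the nearest midpoint of that period.

The bounds in (12) and (21) hold because $|v|,|h|\le\sqrt D$, $\gamma H\le1$ and $\gamma|\dot h|\le1$. When the current time is at distance at least $m\tau$ from $t$, we have $S_t\ge24m^2\ge6H$. This gives (22), since $m\tau|\dot h|\le2\sqrt D$. It also gives all inequalities of a period outside its last three quarters. Within those quarters, $S_{t_k}\ge6(j-k)^2$, and Lemma 4.1(ii) applies. Thus the arc is feasible.

*The value for $F_1$ exceeds $1/2+2\varepsilon$.* Take a feasible arc and put $s=x_1(0)/\gamma$. The coordinate $u_1$ crosses the third quarter of the chosen period in time at most $m\tau$. By (13) and (22), $h$ varies by at most $s$ during this crossing.

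The functions $f_k$ do not involve accelerations, so their inequalities hold at every instant. In particular, $f_k(h)\le s$ when $u_1=t_k$. Each $f_k$ is 1-Lipschitz, so at any fixed instant of the crossing,
$$\frac14\le\frac1m\sum_kf_k(h)\le2s.$$
By (13), the cost is at least $1/2+\gamma/8>1/2+2\varepsilon$.

The method is therefore wrong for $F_0$ or for $F_1$. Hence
$$Q_n(\varepsilon)\ge p(Q_0-1)\ge c\,r_0\,n/\sqrt\varepsilon.\qquad∎$$

Theorems 3.1 and 4.1 also determine the randomized complexity, up to constants, for fixed $n$ and for $n\ge\varepsilon^{-2}$. Between these regimes we do not know whether randomized methods need the logarithm.
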